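\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\text{\sc cost}}

\title{Learning Optimal Algorithms for Convex Hulls\\ and Other Envelope Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Roughgarden asked which problems admit a class of algorithms that has both small pseudo-dimension and low representation error. This paper constructs such a class for every single-crossing envelope problem with independent keys. These problems include sorting, planar maxima, and planar convex hulls.

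For convex hulls, the class has pseudo-dimension $O(n^{1+\eps}\log n)$. For \emph{every} input distribution, an efficient learning algorithm selects a member with expected running time $O((n+H+T)/\eps)$. Here $H$ is the least entropy of a valid output certificate, a lower bound for all algorithms, and $T$ is the total correlation of the $x$-coordinates. The $y$-coordinates may depend arbitrarily on the $x$-coordinates and on each other. The case of independent points already gives an optimal self-improving convex hull algorithm. The best previous bound had an additive $n\log\log n$ term and held only against linear comparison trees.

We also prove that the term $T$ is unavoidable. More generally, when the distribution is unrestricted, a decision-tree problem admits a class with both properties if and only if it has an instance-optimal algorithm, up to an additive logarithmic term.
\end{abstract}

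\section{Introduction}

A learned algorithm is only as good as the class it comes from. Gupta and Roughgarden~\cite{GR} modeled algorithm selection as a PAC learning problem, and showed that few sample instances suffice when the candidates have small pseudo-dimension. Such a guarantee compares the learned algorithm with the other candidates. To compete with \emph{all} algorithms, the class must also have low representation error: it must contain a near-optimal algorithm for each distribution of interest. These two requirements pull in opposite directions. Gupta and Roughgarden observed that the self-improving sorter of Ailon et al.~\cite{Ailon} meets both, and their first open question asks which problems allow this.

In sorting, the position of every element must be determined. The question becomes harder when one part of the input can make another part irrelevant, and the planar convex hull is the basic example. A single outlying point can hide a long arc of points that would otherwise have to be sorted. An optimal algorithm must stop working on that arc promptly, although it may not yet have identified the outlier. To our knowledge, no optimal self-improving algorithm was known for this problem, even for independent points.

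This paper gives one under a much weaker assumption. The algorithm learns only the $n$ marginal distributions of the $x$-coordinates. If these coordinates are independent, its expected running time is within a constant factor of the entropy lower bound. This remains true when an adversary chooses all the $y$-coordinates after seeing all the $x$-coordinates, and the competing algorithm knows the adversary's strategy. Dependence among the $x$-coordinates costs constant time per bit of total correlation. The same theorem holds for the upper envelope of any single-crossing family of functions.

We complement this with two results about arbitrary distributions. First, the price paid for correlation is necessary for every class of pseudo-dimension at most $2^n$. Second, in decision-tree models we answer the distribution-free version of the question of~\cite{GR}: a class of small pseudo-dimension can be near-optimal for all distributions only when a single algorithm is.

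\paragraph{Paper Organization}
Section~\ref{s:scenarios} describes three settings covered by the main theorem and reviews earlier work on each. Section~\ref{s:main} states and proves that theorem; the algorithm itself is in Section~\ref{ss:alg}. Section~\ref{s:limits} proves the lower bound and the characterization. Section~\ref{s:conc} lists the questions that remain.

\section{Motivating Scenarios}\label{s:scenarios}

\subsection{Example \#1: Self-Improving Convex Hulls}

A self-improving algorithm tunes itself to an unknown input distribution. Ailon et al.~\cite{Ailon} gave optimal ones for sorting and Delaunay triangulation under product distributions. Clarkson, Mulzer, and Seshadhri~\cite{CMS} treated maxima and convex hulls of independent points in the plane. In their model, which we follow, the output includes a short proof of non-extremality for each non-extreme point. Using $O(n^{1+\eps})$ space, they obtain an optimal algorithm for maxima, and for convex hulls the expected running time
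\[
O\bigl(n\log\log n+(n+\mathrm{OPT})/\eps\bigr),
\]
where $\mathrm{OPT}$ is the expected depth of the best linear comparison tree. Theorem~\ref{t:main} removes the first term with the same space bound. It also replaces $\mathrm{OPT}$ by an entropy, which bounds from below the expected depth of trees with arbitrary binary tests.

\subsection{Example \#2: Instance-Optimal Convex Hulls}

A hull can be easy because its points arrive in a predictable order, as in Graham's scan on sorted input~\cite{Graham}. It can also be easy because most points are well hidden. Afshani, Barbay, and Chan~\cite{ABC} showed that a variant of the Kirkpatrick--Seidel algorithm~\cite{KS} is optimal for every fixed point set presented in random order; see also~\cite{HRR1}. Recent work combines this guarantee with specific measures of presortedness~\cite{EGIT,HRR2}. These algorithms need no samples, but they cannot exploit an arbitrary predictable order.

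Both kinds of easiness are covered by Theorem~\ref{t:main}. In particular, the $x$-coordinates of a randomly ordered point set have total correlation $\log(n^n/n!)=O(n)$, so the learned algorithm is optimal for such inputs as well.

\subsection{Example \#3: Correlated Inputs and Other Envelopes}

Cheng et al.~\cite{CJY,CCJW} extended self-improving sorting and Delaunay triangulation to certain structured forms of dependence, such as hidden groups and mixtures. Cheng and Wong~\cite{CW} treated Voronoi diagrams, and asked which surfaces admit a self-improving envelope algorithm. Our result concerns envelopes of curves, and its model of dependence is incomparable with theirs. It needs approximate independence of one number per object, and places no distributional assumption on the rest of the input.

\section{Learning an Optimal Envelope Algorithm}\label{s:main}

Section~\ref{ss:model} defines the model and states the main theorem. Section~\ref{ss:param} describes what is learned, and Section~\ref{ss:alg} gives the algorithm. Section~\ref{ss:fixed} bounds its running time on a fixed instance, and Section~\ref{ss:entropy} compares that bound with the entropy. Throughout, $n\ge3$ and $\log$ is to base~2.

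\subsection{The Basic Model}\label{ss:model}

A \emph{single-crossing envelope problem} has the following ingredients.
\begin{enumerate}
\item An instance consists of objects $1,\ldots,n$. Object $i$ has a real \emph{key} $x_i$ and a continuous function $f_i:[-1,1]\to\mathbb{R}$. Whenever $x_p<x_q$,
\begin{equation}\label{eq:sc}
f_q(u)\ge f_p(u)\quad\Longrightarrow\quad f_q(u')>f_p(u')\ \text{ for all }u'>u.
\end{equation}
\item Instances are in general position: keys are distinct, no three graphs share a point, and no two graphs meet at $u=\pm1$.
\item An object is \emph{on the envelope} if it attains $\max_jf_j(u)$ for some $u$, and is \emph{hidden} otherwise. The output is a \emph{certificate}. For each $i$, it says which case holds and names two \emph{partners} $a_i,b_i$ with $x_{a_i}<x_i<x_{b_i}$, either of which may be absent. If $i$ is on the envelope, its partners are its neighbors there. If $i$ is hidden, then $f_i\le\max(f_{a_i},f_{b_i})$ everywhere.
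\item Algorithms run on a real RAM with $O(\log n)$-bit integer words and random choices. Evaluating a function, or finding where two functions cross, takes constant time. Real data affect the integers and the control flow only through two-way comparisons. The cost of an algorithm on an instance is its expected running time.
\end{enumerate}
The main examples are as follows. In each, the objects are points $(x_i,y_i)$.
\begin{enumerate}
\item \emph{Convex hull.} Take $f_i(u)=ux_i+(1-|u|)y_i$. The envelope is the upper hull, and a hidden point lies below the segment joining its partners. The lower hull is symmetric.
\item \emph{Sorting.} This is the special case $y_i=-x_i^2$.
\item \emph{Maxima.} For coordinates in $(0,1)$, take $f_i(u)=\min(y_i+u,\,x_i-u)$. The envelope consists of the coordinate-wise maxima, and a hidden point $i$ is dominated by $b_i$.
\end{enumerate}

Let $\D$ be a distribution over instances. Write $X=(x_1,\ldots,x_n)$ for the key vector, $\D_i$ for the law of $x_i$, and $Q=\D_1\times\cdots\times\D_n$. We may assume that the $\D_i$ have no atoms.\footnote{Otherwise, append to each key an independent uniform tie-breaker, regarded as part of the instance, and compare lexicographically. This changes neither the order within an instance nor the quantities in Definition~\ref{d:HT}.}

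\begin{definition}[Entropy and Total Correlation]\label{d:HT}
$H(\D)$ is the infimum, over all rules that assign a certificate to each instance, of the Shannon entropy of the certificate under $\D$. The \emph{total correlation} $T(\D)$ is the Kullback--Leibler divergence $\KL(\mathrm{law}(X)\,\|\,Q)$.
\end{definition}

Once an algorithm's random choices are fixed, the outcomes of its comparisons form a prefix code for its output. Every algorithm therefore has expected cost $\Omega(n+H(\D))$, even with full knowledge of $\D$ and unlimited storage.

\begin{theorem}[Learning an Optimal Envelope Algorithm]\label{t:main}
For every single-crossing envelope problem and every $\eps\in(0,1]$, there is a class $\A_\eps$ of algorithms with the following properties.
\begin{enumerate}
\item Every member is always correct, runs in $O(n\log n)$ time in the worst case, and uses $O(n^{1+\eps})$ space.
\item The pseudo-dimension of $\A_\eps$ is $O(n^{1+\eps}\log n)$.
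\item There is a learning algorithm that, for every $\D$, outputs with probability at least $1-1/n$ a member of $\A_\eps$ with expected cost
\[
O\!\left(\frac{n+H(\D)+T(\D)}{\eps}\right).
\]
It runs in $O(n^{1+\eps}\log^2n)$ time and uses $O(n\log n)$ sample instances. If the keys are independent, $O(n^\eps\log n)$ instances suffice.
\end{enumerate}
\end{theorem}

For fixed $\eps$, the learned algorithm is thus optimal up to a constant factor whenever $T(\D)=O(n+H(\D))$. Independent keys have $T(\D)=0$.

We use the following consequences of~\eqref{eq:sc} freely.

\begin{fact}\label{f:basic}
\begin{enumerate}
\item[(a)] The set where $f_p\ge f_i$ is a prefix of $[-1,1]$ if $x_p<x_i$, and a suffix if $x_p>x_i$.
\item[(b)] If $f_i\le\max_{p\in S}f_p$ and $i\notin S$, then partners for $i$ can be found in $O(|S|)$ time, by taking the longest prefix and the longest suffix.
\item[(c)] Objects appear on the envelope in key order. An object whose key lies between those of two consecutive envelope objects is hidden by these two.
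\item[(d)] For objects sorted by key, Graham's scan computes a certificate in linear time, on $[-1,1]$ or on any subinterval.
\end{enumerate}
\end{fact}

\subsection{Parameters and Pseudo-Dimension}\label{ss:param}

Let $L=\lceil\eps\log n\rceil$. A member of $\A_\eps$ is specified by $n-1$ \emph{boundaries}, which cut the line into \emph{buckets} $1,\ldots,n$, and by $2^L-1$ \emph{splitters} for each object $i$. Each splitter is stored with the index of its bucket. The first $\ell\le L$ comparisons of a binary search among the splitters of $i$ cut the line into $2^\ell$ \emph{cells of depth $\ell$}. Write $B(i)$ for the bucket containing $x_i$.

The algorithm uses these parameters only to \emph{search} for $B(i)$. The search maintains a \emph{range} of consecutive buckets that contains $B(i)$, initially all of them. Its $\ell$th \emph{step} has two parts.
\begin{enumerate}
\item If $\ell\le L$, make the next comparison of the binary search among the splitters. Remove from the range every bucket that misses the resulting cell.
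\item If two or more buckets remain, compare $x_i$ with the middle boundary of the range, and keep the correct half.
\end{enumerate}
The object is \emph{placed} when one bucket remains. Let $c_i$ be the number of steps this takes. A range of $r$ buckets needs at most $\lceil\log r\rceil$ further steps, so $1\le c_i\le\lceil\log n\rceil$.

Recall that $s$ instances are \emph{shattered} if there is a threshold for each such that the costs of the algorithms realize all $2^s$ patterns of being above or not above the thresholds. The pseudo-dimension is the largest such $s$.

\begin{lemma}[Pseudo-Dimension]\label{l:pdim}
The pseudo-dimension of $\A_\eps$ is $O(n^{1+\eps}\log n)$.
\end{lemma}
\begin{proof}
There are $q\le2n^{1+\eps}$ real parameters. The costs on $s$ fixed instances depend only on how the parameters compare with each other and with the $sn$ keys. There are at most $(2(sn+q)+1)^q$ possibilities. This is at least $2^s$ only if $s=O(q\log(qn))$.
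\end{proof}

Call the parameters \emph{good} if every bucket $z$ has $\sum_i\D_i(z)\le4$, and every depth-$\ell$ cell of every object $i$ has $\D_i$-measure at most $4\cdot2^{-\ell}$.

\begin{lemma}[Learning Good Parameters]\label{l:learn}
Good parameters can be found with the success probability, time, and number of samples stated in Theorem~\ref{t:main}.
\end{lemma}
\begin{proof}
Let $k=\lceil16\ln n\rceil$, and let $\nu$ be an atomless measure of integer total mass $q$. Take $qk$ independent draws whose laws sum to $k\nu$, and cut the line at the draws of ranks $k,2k,\ldots,(q-1)k$. We claim that, with probability at least $1-qe^{-k/4}$, all resulting intervals have $\nu$-measure at most~4. Divide the line into consecutive pieces of measure~2 and one smaller remainder. By a Chernoff bound, each full piece receives more than $k$ draws, and hence a cut, except with probability $e^{-k/4}$. If all do, every interval lies within two consecutive pieces.

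For the boundaries, apply the claim to $\nu=\sum_i\D_i$, using $k$ draws from each $\D_i$. These can come from $k$ instances if the keys are independent, and from $nk$ instances in general. For the splitters of $i$, apply it to $\nu=2^L\D_i$; the same $2^Lk$ instances serve every $i$. The total failure probability is at most $3n^2e^{-k/4}\le1/n$. Sorting the draws dominates the running time.
\end{proof}

\subsection{The Algorithm}\label{ss:alg}

Placing every object would amount to sorting, which can cost far more than $n+H(\D)$. The algorithm instead sorts a random sample that favors objects that are cheap to place. It then sweeps over the envelope of the sample, skipping stretches that some object is known to cover. This breaks the problem into windows, which are solved by brute force.

\paragraph{Stage 1: Sample.}
Find the highest object at $u=-1$ and the highest at $u=1$; call them the \emph{ends}. Any other object whose key is not between theirs lies below one of them everywhere. Give it that partner and set it aside. If the ends coincide, we are done. The remaining objects, other than the ends, are \emph{interior}.

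Start the search of each interior object. After step $\ell$, continue with probability $\ell^2/(\ell+1)^2$. The \emph{sample} consists of the ends and the objects that get placed. Thus interior objects are sampled independently, with probabilities $1/c_i^2$, and each makes fewer than two steps in expectation.

Place the ends, sort the sample bucket by bucket with MergeSort, and compute its envelope $F$ together with partners for its hidden members. Let $k_0,\ldots,k_N$ be the objects on $F$, so that $k_0$ and $k_N$ are the ends. Write $F=f_{k_e}$ on $[u_e,u_{e+1}]$, where $-1=u_0<\cdots<u_{N+1}=1$. We call the indices $0,\ldots,N+1$ \emph{breakpoints}.

Object $i$ \emph{conflicts} with breakpoint $e$ if $f_i(u_e)>F(u_e)$. Only unsampled interior objects have conflicts, and nothing conflicts with $0$ or $N+1$. The \emph{gap} of an interior object is the index $g_i$ with $x_{k_{g_i-1}}<x_i\le x_{k_{g_i}}$.

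\begin{lemma}[Conflicts Form Intervals]\label{l:interval}
If $i$ conflicts with $e$, then it conflicts with every breakpoint between $e$ and $g_i$, inclusive.
\end{lemma}
\begin{proof}
Suppose $e<g_i$. Then $x_{k_e}<x_i$ and $f_i(u_e)>f_{k_e}(u_e)$. By~\eqref{eq:sc}, $f_i(u_{e+1})>f_{k_e}(u_{e+1})=F(u_{e+1})$. Continue by induction. The case $e>g_i$ is symmetric.
\end{proof}

\paragraph{Stage 2: Sweep.}
Restart the searches of the unsampled interior objects. The current range of such an object determines its \emph{bracket} $[\alpha,\beta]$, as follows. The index $\alpha-1$ is the largest $e$ with $B(k_e)$ left of the range, or $0$ if there is none. The index $\beta$ is the smallest $e$ with $B(k_e)$ right of the range, or $N$ if there is none. Then $\alpha\le g_i\le\beta$, and $B(k_e)$ lies in the range whenever $\alpha\le e<\beta$. For a placed object we instead set $\alpha=\beta=g_i$, found by binary search within its bucket.

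Initially every breakpoint is \emph{marked}. A \emph{window} is a pair of consecutive marked breakpoints $e<e'$, which we identify with $[u_e,u_{e'}]$. Each window has a \emph{cover}, an object whose function is at least $F$ at both endpoints. The initial cover of $(e,e+1)$ is $k_e$. We use two subroutines.
\begin{itemize}
\item To \emph{catch} $i$ at a breakpoint with which it conflicts, find all marked breakpoints that conflict with $i$. By Lemma~\ref{l:interval}, they are consecutive among the marked ones. If there are three or more, unmark all but the first and last, and make $i$ the cover of the new window.
\item To \emph{examine} $i$, compute its bracket. If $f_i\le\max(f_{k_{\alpha-1}},f_{k_\beta})$ everywhere, \emph{discard} $i$ with these partners. Otherwise, if $i$ conflicts with $\alpha$, catch it at $\alpha$. Otherwise, $i$ \emph{waits}.
\end{itemize}
A placed object never waits, by Fact~\ref{f:basic}(a). The sweep proceeds as follows.
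\begin{enumerate}
\item Examine every unsampled interior object, and set $e:=0$.
\item While $e<N$, advance $e$ to the next marked breakpoint and \emph{visit} it. That is, for each object $i$ that is waiting with $\alpha\le e$ at the start of the visit:
\begin{enumerate}
\item if $i$ conflicts with $e$, catch it at $e$;
\item otherwise, if $x_i<x_{k_e}$, \emph{retire} it at $e$;
\item otherwise, make one step of its search and examine it again.
\end{enumerate}
\end{enumerate}
A visit is completed even if $e$ becomes unmarked during it. Breakpoint $N$ is never unmarked, and no object is waiting after it has been visited.

\begin{lemma}[Few Visited Conflicts]\label{l:three}
Every object conflicts with at most three visited breakpoints, and with at most two breakpoints that are marked at the end of the sweep.
\end{lemma}
\begin{proof}
Let $e$ be the first visited breakpoint that conflicts with $i$. We claim that $i$ has been caught by the end of this visit. It was not discarded, since discarded objects lie below $F$. It was not retired at an earlier $e'$, since then $g_i\le e'<e$ and it would conflict with $e'$. It is not waiting with $\alpha>e$, since then $e<\alpha\le g_i$ and it would conflict with $\alpha$. So it either was caught earlier or is caught in step~2(a).

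Once $i$ is caught, at most two marked breakpoints conflict with it, and later visits go only to marked breakpoints. This proves the first assertion. The second follows because every breakpoint in $\{1,\ldots,N\}$ that stays marked is visited.
\end{proof}

\paragraph{Stage 3: Solve the Windows.}
The \emph{candidates} of a final window are its cover and the objects that conflict with one of its endpoints. Any other object is no higher than the cover at both endpoints, and hence throughout the window. By Lemma~\ref{l:three}, the candidate lists have total size $O(n)$.

Scan the candidates to find the first and last objects $w,w'$ on the true envelope within the window. \emph{Retain} those candidates that exceed $\max(f_w,f_{w'})$ somewhere in the window. Sort them with MergeSort and run Graham's scan on them together with $w$ and $w'$. Concatenating the results over all windows gives the envelope.

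\paragraph{Stage 4: Find the Missing Partners.}
Let $i$ be a hidden object that has no partners yet. It was caught, was retired, or is one of $k_1,\ldots,k_{N-1}$. Among the marked breakpoints that do not conflict with $i$, let $e^-$ be the last with $e^-\le g_i$, and let $e^+$ be the first with $e^+>g_i$. At most three windows lie between them.

To the left of $u_{e^-}$, object $i$ lies below $k_{e^--1}$. To the right of $u_{e^+}$, it lies below $k_{e^+}$. (Nothing is needed on the left if $e^-=0$, or on the right if $e^+=N+1$.) In each window in between, Stage~3 supplies at most two objects that hide $i$. Apply Fact~\ref{f:basic}(b) to these $O(1)$ objects.

\medskip
The output is therefore always a valid certificate. To describe the running time, let $n_z$ be the number of keys in bucket $z$, and put $\Phi=\sum_zn_z\log n_z$. For a window $W$, let $s_W$ be the number of unsampled objects retained in it.

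\begin{lemma}[Implementation]\label{l:impl}
The algorithm can be implemented in time
\[
O\Bigl(n+\Phi+(\text{number of search steps})+\sum_Ws_W\log s_W\Bigr).
\]
\end{lemma}
\begin{proof}
Sorting the sample and finding the gaps of placed objects take $O(n+\Phi)$ time. Two arrays indexed by buckets give every other bracket in constant time.

Keep the marked breakpoints in a doubly linked list. Finding the marked neighbors of an arbitrary breakpoint is an interval union--find problem, in which $O(n)$ operations take $O(n)$ time~\cite{GT}. A catch finds these neighbors and walks outward, so its amortized cost is constant plus the number of breakpoints that it unmarks. The same operation builds the candidate lists after the sweep.

Keep waiting objects with $\alpha>e$ in queues indexed by $\alpha$, and move them to an active list when $e$ reaches or passes $\alpha$. Each time an active object is processed, it stops waiting or makes a search step.

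It remains to find $e^-$ and $e^+$ in Stage~4. If $i$ was caught at $e$, then at most two marked breakpoints lie between $e$ and $g_i$. If $i$ was retired at $e$, then no marked breakpoint lies in $[g_i,e)$, because $i$ would have stopped waiting there. If $i=k_e$, then $g_i=e$. In every case, $O(1)$ key comparisons and conflict tests near $e$ suffice.
\end{proof}

Each term in Lemma~\ref{l:impl} is $O(n\log n)$. This proves part~1 of Theorem~\ref{t:main}.

\subsection{The Running Time on a Fixed Instance}\label{ss:fixed}

Fix an instance and an \emph{arbitrary} certificate for it. The certificate is used only in the analysis. If an interior object lacks a left or right partner, use $k_0$ or $k_N$ in its place. The certificate remains valid, and it determines these substitutes.

We show that the work spent on an object is bounded by the time its search needs to exclude a few buckets associated with its partners.

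\begin{definition}[Separation Time]\label{d:sep}
For a bucket $z$, let $\lambda_i(z)$ be the number of steps after which the range of $i$ first excludes $z$ or consists of a single bucket. For a set $V$ of buckets, the \emph{$V$-neighborhood} of an object $j$ consists of $B(j)$, the four nearest members of $V$ strictly to its left, and the four nearest strictly to its right (or as many as exist). For an interior object $i$, let $\Lambda_i(V)$ be the maximum of $\lambda_i(z)$ over the $V$-neighborhoods of $a_i$ and $b_i$. For other objects, let $\Lambda_i(V)=0$.
\end{definition}

\begin{lemma}[Cost of the Sweep]\label{l:sweep}
Let $V=\{B(k_e):e\text{ is visited}\}$. In Stage~2, object $i$ makes at most $\Lambda_i(V)$ search steps.
\end{lemma}
\begin{proof}
Write $a=a_i$ and $b=b_i$. Suppose that $i$ reaches step~2(c) during the visit to $e$, having already made $\Lambda_i(V)$ steps. Since $i$ is waiting, it is not placed. Its range therefore excludes the $V$-neighborhoods of $a$ and $b$, and in particular lies strictly between $B(a)$ and $B(b)$.

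We have $\alpha\le e<g_i\le\beta$, so the range contains $B(k_e)\in V$. Hence the four members of $V$ that follow $B(a)$ exist and lie left of the range. They give four visited breakpoints $e'\le\alpha-1$ with $x_a<x_{k_{e'}}$. If $a$ conflicted with $\alpha$, it would conflict with all four by Lemma~\ref{l:interval}, contrary to Lemma~\ref{l:three}. So $a$ does not conflict with $\alpha$, and $x_a<x_{k_{\alpha-1}}$.

In the same way there are four visited breakpoints $e'\ge\beta$ with $x_{k_{e'}}<x_b$. So $b$ does not conflict with $\beta$, and $x_{k_\beta}<x_b$. By Fact~\ref{f:basic}(a),
\begin{equation}\label{eq:dom}
f_a\le f_{k_{\alpha-1}}\ \text{ on }[u_\alpha,1],
\qquad
f_b\le f_{k_\beta}\ \text{ on }[-1,u_\beta].
\end{equation}

\textbf{Case 1:} $i$ is hidden. By~\eqref{eq:dom}, $f_i\le\max(f_{k_{\alpha-1}},f_{k_\beta})$ on $[u_\alpha,u_\beta]$. This maximum equals $f_{k_{\alpha-1}}$ at $u_\alpha$ and $f_{k_\beta}$ at $u_\beta$. Since $x_{k_{\alpha-1}}<x_i<x_{k_\beta}$, the inequality extends to all of $[-1,1]$. Thus $i$ would have been discarded when last examined.

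\textbf{Case 2:} $i$ is on the envelope. The key of $k_{\alpha-1}$ lies between those of the consecutive envelope objects $a$ and $i$. Hence $F(u_\alpha)\le\max(f_a(u_\alpha),f_i(u_\alpha))$. Neither $a$ nor the waiting object $i$ conflicts with $\alpha$, so equality holds. Then $a$ or $i$ passes through the crossing of $k_{\alpha-1}$ and $k_\alpha$, contrary to general position.
\end{proof}

A window need not have constant size, because objects that are expensive to place are rarely sampled. What is bounded is a weighted size. For a breakpoint $e$, let $\omega_e$ be the sum of $1/c_i^2$ over the objects that conflict with $e$. The next lemma is a weighted form of the standard moment bound for random samples~\cite{CS,CF}.

\begin{lemma}\label{l:moment}
Over the choice of the sample, $\E\bigl[\sum_e\omega_e^4\bigr]=O(n)$.
\end{lemma}
\begin{proof}
Ignore the objects that were set aside. Compare the sample with a second one that contains the ends and includes each interior object independently with probability $p_i/2$, where $p_i=1/c_i^2$.

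Consider a crossing of two graphs above which neither end passes; no other crossing can be a breakpoint. Let $\omega$ be the sum of $p_i$ over the objects above it. The crossing is a breakpoint exactly when its two objects are sampled and no object above it is. Since $1-p\le(1-p/2)e^{-p/2}$, this is at most $4e^{-\omega/2}$ times as likely for the first sample as for the second. The function $\omega^4e^{-\omega/2}$ is bounded, and the second envelope has fewer than $n$ crossings. Summing over all crossings proves the lemma.
\end{proof}

A large window of small weight consists mostly of expensive objects. If it spans few buckets, their expense shows up in their separation times. If it spans many, it can be charged to those buckets. The next lemma combines the two charges.

\begin{lemma}[Cost of the Windows]\label{l:windows}
Let $V'$ be the set of buckets $B(w),B(w')$ over all windows. Then
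\[
\sum_Ws_W\log s_W=O\Bigl(n+\sum_e\omega_e^4+\sum_i\Lambda_i(V')\Bigr).
\]
\end{lemma}
\begin{proof}
Fix a window $(e,e')$ with $s=s_W\ge1$, and let $r=B(w')-B(w)+1$. Object $w$ is highest at the left endpoint and $w'$ is highest at the right endpoint. By~\eqref{eq:sc}, an object that exceeds both at a point of the window has its key in $(x_w,x_{w'})$. These key intervals are disjoint for different windows. So each object is retained at most once, and the values of $r$ sum to at most $2n$.

Let $i$ be an unsampled object retained in this window. Some partner $j$ of $i$ has $x_w\le x_j\le x_{w'}$. Indeed, if $i$ is on the envelope, both of its neighbors qualify. If $i$ is hidden, take a point at which it exceeds $w$ and $w'$, and a partner that is at least as high there.

No first or last object of any window has its key in $(x_w,x_{w'})$. Hence $B(w)$ and $B(w')$ belong to the $V'$-neighborhood of $j$. After $\Lambda_i(V')$ steps, the range of $i$ therefore has at most $r$ buckets, which gives
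\[
c_i\le\Lambda_i(V')+\lceil\log r\rceil\le\bigl(1+\Lambda_i(V')\bigr)(1+\log r).
\]

In what follows, sums are over these $s$ objects. Put $\omega=\omega_e+\omega_{e'}$ and $y=\omega(1+\log r)^2$. Each object conflicts with $e$ or $e'$, so $\sum_i1/c_i^2\le\omega$. By the inequality of arithmetic and geometric means,
\[
s\log s\le s\log\omega+2\sum_i\log c_i\le s\log y+2\sum_i\Lambda_i(V').
\]
Since $\log t\le t$,
\[
s\log y=\tfrac s2\log s+\tfrac s2\log(y^2/s)\le\tfrac s2\log s+\tfrac12y^2.
\]
Thus $s\log s\le y^2+4\sum_i\Lambda_i(V')$. Finally,
$y^2\le\omega^4+(1+\log r)^8=O(\omega_e^4+\omega_{e'}^4+r)$. Summing over the windows completes the proof.
\end{proof}

\subsection{Comparing the Running Time with the Entropy}\label{ss:entropy}

A search excludes any \emph{fixed} bucket, or finishes, in a constant expected number of steps. The buckets in Definition~\ref{d:sep} are not fixed: $V$ and $V'$ depend on all the keys, all the functions, and the sample. But a set of buckets can be described in $n$ bits, and we can afford to pay for that description. This is why no assumption on the functions is needed.

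We use the Donsker--Varadhan inequality~\cite{DV}, which states that for probability measures $P,P'$ and a bounded measurable function $G$,
\begin{equation}\label{eq:dv}
\E_P[G]\le\KL(P\,\|\,P')+\log\E_{P'}\bigl[2^G\bigr].
\end{equation}

\begin{lemma}[Separation Times Are Bounded by Entropy]\label{l:entropy}
Fix good parameters. Draw an instance from $\D$, and let $C$ be a certificate for it chosen by a rule of entropy $h$. Let $V$ be any random set of buckets, which may depend on the instance. Then
\[
\E\Bigl[\sum_i\Lambda_i(V)\Bigr]=O\!\left(\frac{n+h+T(\D)}{\eps}\right).
\]
\end{lemma}
\begin{proof}
Let $\xi$ record $C$, the set $V$, the set of interior objects, and, for each interior $i$, the partner $j(i)$ and the position in its $V$-neighborhood at which $\Lambda_i(V)$ is attained. There are at most 18 choices per object, so $\xi$ has entropy at most $h+O(n)$.

Fix a value of $\xi$. For an arbitrary key vector $x$, let $z_i$ be the bucket in the recorded position of the $V$-neighborhood of $j(i)$. This bucket depends only on $x_{j(i)}$. Define
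\[
G_\xi(x)=\sum_iY_i,\qquad Y_i=\min\{\lambda_i(z_i),L\},
\]
where $Y_i=0$ if $j(i)$ or $z_i$ does not exist.

The graph with edges $\{i,j(i)\}$ has no loops and at most one cycle per component, so it has a proper 3-coloring. Draw $x$ from the product measure $Q$, choose a color class $S$, and condition on all keys outside $S$. This fixes $z_i$ for every $i\in S$, and the variables $Y_i$ for $i\in S$ are independent.

If $Y_i>\ell$, then $\ell<L$, and after $\ell$ steps the range of $i$ contains both $z_i$ and an adjacent bucket. The depth-$\ell$ cell of $x_i$ then straddles one of the two boundaries of $z_i$. At most two cells do so, so this event has probability at most $8\cdot2^{-\ell}$. The conditional expectation of $2^{Y_i/2}$ is therefore at most $\sum_{\ell\ge0}16\cdot2^{-\ell/2}\le64$. H\"older's inequality over the three color classes gives
\[
\E_Q\bigl[2^{G_\xi/6}\bigr]\le\prod_S\bigl(64^{|S|}\bigr)^{1/3}=2^{2n}.
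\]

Now apply~\eqref{eq:dv} with $P$ the joint law of $(X,\xi)$ and $P'=Q\times\mathrm{law}(\xi)$. Their divergence is $T(\D)$ plus the mutual information of $X$ and $\xi$, and the latter is at most the entropy of $\xi$. Hence
\[
\E[G_\xi(X)]=O(n+h+T(\D)).
\]
Every search ends within $\lceil\log n\rceil\le2L/\eps$ steps, so $\sum_i\Lambda_i(V)\le(2/\eps)\,G_\xi(X)$.
\end{proof}

\begin{lemma}[Bucket Loads]\label{l:load}
For good parameters, $\E[\Phi]\le T(\D)+6n$.
\end{lemma}
\begin{proof}
Under $Q$, a given load vector $(n_z)$ has probability at most
\[
\prod_z\frac{\bigl(\sum_i\D_i(z)\bigr)^{n_z}}{n_z!}\le(4e)^n\,2^{-\sum_zn_z\log n_z}.
\]
There are at most $4^n$ load vectors, so $\E_Q[2^\Phi]\le(16e)^n\le2^{6n}$. Apply~\eqref{eq:dv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part~1 was shown in Section~\ref{ss:alg}, and part~2 is Lemma~\ref{l:pdim}. For part~3, take good parameters from Lemma~\ref{l:learn} and a certificate rule of entropy at most $H(\D)+1$. Stage~1 makes $O(n)$ search steps in expectation. By Lemmas~\ref{l:impl}, \ref{l:sweep}, \ref{l:moment}, and~\ref{l:windows}, the expected running time is
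\[
O\Bigl(n+\E[\Phi]+\E\Bigl[\sum_i\Lambda_i(V)\Bigr]+\E\Bigl[\sum_i\Lambda_i(V')\Bigr]\Bigr).
\]
Lemmas~\ref{l:entropy} and~\ref{l:load} bound this by $O((n+H(\D)+T(\D))/\eps)$.
\end{proof}

\begin{remark}[Comparison to Earlier Techniques]
Learned buckets with one search tree per object are due to Ailon et al.~\cite{Ailon}. Two further ideas come from Clarkson et al.~\cite{CMS}: interleaving the searches with a sweep, and stopping a search once its point falls below a chord of a convex chain. Lemma~\ref{l:three} is related to Clarkson's argument that each round of violation tests reveals a new basis element~\cite{Clarkson}. Bounding the bias of a data-dependent choice by mutual information is a standard device; see e.g.~\cite{RZ}.

The chain in~\cite{CMS} is built during training, and leaves subproblems of polylogarithmic size. This accounts for their $n\log\log n$ term, and requires learning the distribution of the $y$-coordinates. Here the chain is sampled from the current instance at rates determined by search cost. Subproblems can still be large, but Lemma~\ref{l:windows} shows that their cost is always covered.
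\end{remark}

\section{The Limits of Learning from Arbitrary Distributions}\label{s:limits}

Ailon et al.~\cite{Ailon} showed that optimal sorting under arbitrary distributions requires exponential space, and Gupta and Roughgarden~\cite{GR} noted an analogous obstruction for pseudo-dimension. This section makes the obstruction quantitative and then extends it to all decision-tree problems. Both arguments use the following standard result.

\begin{theorem}[Uniform Convergence (e.g.~\cite{AB})]\label{t:uc}
Let $\A$ have pseudo-dimension $d$ and costs in $[0,M]$, where $M\ge2$. There is an $m=O((d+1)M^2\log M)$ such that, for every distribution $\D$, the empirical distribution $\widehat\D$ of $m$ independent samples satisfies
\[
\E\Bigl[\sup_{A\in\A}\bigl|\E_{\widehat\D}[\cost(A,\cdot)]-\E_{\D}[\cost(A,\cdot)]\bigr|\Bigr]\le1.
\]
\end{theorem}

An empirical distribution has entropy at most $\log m$. Yet for a class of small pseudo-dimension, it is as hard as the distribution it was drawn from.

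\subsection{The Correlation Term Is Necessary}

\begin{theorem}[The Price of Correlation]\label{t:lb}
Let $\A$ be any class of upper-hull algorithms whose costs and pseudo-dimension are at most $2^n$. For every integer $g$ with $2\le g\le n$, there is a distribution $\D$ with $H(\D)=O(n)$ and $T(\D)\le n\log g$ on which every member of $\A$ has expected cost at least $\frac n4\log g-1$.
\end{theorem}
\begin{proof}
List the points $(j,-j^2)$ for $j=1,\ldots,n$, form $\lfloor n/g\rfloor$ disjoint groups of $g$ positions, and permute each group uniformly and independently. Distinct outcomes have distinct certificates. Every algorithm therefore has expected cost at least $\lfloor n/g\rfloor\log g!\ge\frac n4\log g$.

By Theorem~\ref{t:uc}, some empirical distribution $\D$ on $m=2^{O(n)}$ of these instances preserves the expected cost of every member of $\A$ to within~1. It has $H(\D)\le\log m=O(n)$. Each key takes at most $g$ values, so $T(\D)\le n\log g$.
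\end{proof}

Thus, for fixed $\eps$, the linear dependence on each of the three terms in Theorem~\ref{t:main} is necessary.

\subsection{A Characterization by Instance Optimality}

Now let $\Pi$ be any problem with a finite set of instances, each encoded as a real vector. Algorithms are correct decision trees over any family of binary tests that includes the linear tests, or distributions over such trees. The cost is the expected number of tests. Let $\mathrm{OPT}(\D)$ be the least expected cost under $\D$, and let $\mathrm{OPT}(x)$ be the least cost of any algorithm on the single instance $x$.

A class is \emph{$(\rho,\gamma)$-representative} if, for every $\D$, it has a member of expected cost at most $\rho\,\mathrm{OPT}(\D)+\gamma$. Following Fagin et al.~\cite{FLN}, an algorithm is \emph{$(\rho,\gamma)$-instance-optimal} if its cost on every $x$ is at most $\rho\,\mathrm{OPT}(x)+\gamma$. Here $\rho\ge1$.

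\begin{theorem}[Representative Classes and Instance Optimality]\label{t:char}
If $A$ is $(\rho,\gamma)$-instance-optimal, then $\{A\}$ is $(\rho,\gamma)$-representative. Conversely, suppose that a $(\rho,\gamma)$-representative class $\A$ has pseudo-dimension $d$ and costs in $[0,M]$, where $M\ge2$. Then some fixed mixture of members of $\A$ is $\bigl(\rho,\ \gamma+O(\rho\log((d+1)M))\bigr)$-instance-optimal.
\end{theorem}
\begin{proof}
The first statement holds because $\mathrm{OPT}(\D)\ge\E_\D[\mathrm{OPT}(x)]$.

For the converse, fix $\D$ and draw $\widehat\D$ as in Theorem~\ref{t:uc}. Some linear functional is injective on the support of $\widehat\D$. Binary search on its value identifies a member of the support with $\lceil\log m\rceil$ tests, after which we can run the best tree for that member. The combined tree is correct on all instances, since each of its subtrees is. Hence
\[
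\mathrm{OPT}(\widehat\D)\le\E_{\widehat\D}[\mathrm{OPT}(x)]+\lceil\log m\rceil.
\]
Apply the representative property to $\widehat\D$, take expectations over the sample, and use Theorem~\ref{t:uc}. This gives
\[
\inf_{A\in\A}\E_\D\bigl[\cost(A,x)-\rho\,\mathrm{OPT}(x)\bigr]\le\gamma+\rho\lceil\log m\rceil+1.
\]
The inequality holds for every $\D$ on a finite instance set. By the minimax theorem, some finite mixture $R$ of members of $\A$ satisfies
$\cost(R,x)-\rho\,\mathrm{OPT}(x)\le\gamma+\rho\lceil\log m\rceil+2$ for every $x$.
\end{proof}

Suppose that $\rho$ is constant and that $d$ and $M$ are polynomial in the input size. Then whatever guarantee a class offers against all algorithms on all distributions is matched, up to an additive logarithm, without any learning. A larger gain requires restricting the distribution, or paying for its dependence as in Theorem~\ref{t:main}.

\section{Conclusions and Future Directions}\label{s:conc}

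Low representation error and small pseudo-dimension are compatible for every single-crossing envelope problem, provided only that the keys are close to independent. The distributions covered can be arbitrarily complex, because the algorithm learns where the keys tend to fall and adapts to the rest of each instance at run time. With no restriction on the distribution, the two properties are compatible for a decision-tree problem exactly when it has an instance-optimal algorithm, up to an additive logarithm.

These results do not classify all problems under product distributions, and several questions remain.
\begin{enumerate}
\item Can the entropy bound be attained exactly for convex hulls of independent points in three dimensions? Our sweep relies on conflict sets being intervals.
\item Does Theorem~\ref{t:main} extend to curves that cross a bounded number of times? A hidden curve may then need many partners.
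\item Can the sampling in Stage~1 be derandomized without any assumption on the functions?
\item Is there an analog of Theorem~\ref{t:char} that characterizes the problems admitting representative classes of small pseudo-dimension for product distributions?
\end{enumerate}

\end{document}
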